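# A Short Convergence Proof for Sample Average Approximations of Distributionally Robust Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Sun, Shapiro and Chen on convergence of the Sample Average Approximation (SAA) of a Distributionally Robust Variational Inequality (DRVI). As in their work, the reference measure is nonatomic, the ambiguity set is law invariant and bounded in $L_q$, and the data belong to $L_p$. The proof is a single estimate, based on Hölder's inequality and the strong law of large numbers. The theorem assumes weak convergence of the empirical worst case distributions. For data that are locally dominated in $L_p$, a difference quotient removes this assumption, together with uniqueness of the worst case distribution. An example shows that the $L_p$ condition on the mapping of the DRVI cannot be omitted.

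**Keywords** Distributional robustness, variational inequalities, sample average approximation, law invariant risk measures

**Mathematics Subject Classification (2020)** 90C33, 90C15

## 1 Introduction

Fix a nonempty closed convex set $X\subseteq\mathbb R^n$, with normal cone $\mathcal N_X(x)$ at $x$, and a set $\mathfrak M$ of probability measures on $\Xi\subseteq\mathbb R^\ell$. Given $\Phi:X\times\Xi\to\mathbb R^n$ and $\phi:X\times\Xi\to\mathbb R$, the DRVI of Sun, Shapiro and Chen [11] asks for $(x,P)\in X\times\mathfrak M$ such that

$$0\in\mathbb E_P[\Phi(x,\xi)]+\mathcal N_X(x),\tag{1}$$

$$P\in\arg\max_{Q\in\mathfrak M}\mathbb E_Q[\phi(x,\xi)].\tag{2}$$

Their main convergence result, [11, Theorem 2], gives conditions under which a limit of SAA solutions solves (1)–(2).

The analysis in [11] has two parts. The theorem assumes that the empirical worst case distributions converge weakly, and its proof passes to the Wasserstein metric (see Remark 2). The weak convergence is established separately, under further conditions. That part uses the Kusuoka representation, convergence of empirical quantiles and a Glivenko–Cantelli theorem with a moving parameter [11, Lemmas 2–3, Propositions 4 and 6, Theorem 3]. We know of no other proof of the theorem.

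Among related results, Cherukuri [1] and Melnikov and Milz [7] prove consistency for variational inequalities in which a risk measure is applied to each component of the mapping. Ma, Chen and Chen [6] study a Bayesian DRVI, and Tamar et al. [12] treat sampled gradients of coherent risk measures. Close to our section 3.2 is the work of Le [5], who uses optimal transport to prove convergence of empirical subgradients without a uniqueness assumption. It covers spectral risk measures with bounded weights and smooth losses.

This paper makes three contributions, all in the $L_p$ setting of [11].

- We prove [11, Theorem 2] by one estimate, under weaker hypotheses (Theorem 1). The Wasserstein metric, weak compactness of the ambiguity sets, moments of $\xi$ and continuity in $\xi$ are not used.
- When $\phi$ is locally dominated in $L_p$ and the limiting worst case distribution is unique, we derive the weak convergence from a difference quotient (Proposition 1). If $\Phi$ is locally dominated too, the limit of the SAA decisions is part of a solution even without uniqueness (Theorem 2).
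- We show that [11, Theorem 2] becomes false if the $L_p$ condition on $\Phi$ from [11, section 3.2] is omitted (Example 1).

The tools are classical. Theorem 1 extends convergence of uniformly bounded linear functionals from a dense set, and its final passage to the limit is the same as in [11]. Proposition 1 adapts the usual argument for subgradients of convergent convex functions [8, Theorem 24.5] and Danskin's argument for max-functions [2]. It uses Shapiro's law of large numbers for risk measures [9] (see also [3, 4]), whose known short proof we include.

Section 2 describes the setting, section 3 contains the proofs, and section 4 concludes. The example is in the Appendix.

## 2 Formulation of the DRVI and its discretization

Let $\mathbb P$ be a nonatomic reference probability measure with support $\Xi$ and Borel sigma algebra $\mathcal B$. Put $\mathcal Z:=L_p(\Xi,\mathcal B,\mathbb P)$ and $\mathcal Z^*:=L_q(\Xi,\mathcal B,\mathbb P)$, where $p\in[1,\infty)$ and $1/p+1/q=1$, and write $\langle\zeta,Z\rangle:=\int\zeta Z\,d\mathbb P$. The functions $\phi$ and $\Phi$ are continuous in $x$ and measurable in $\xi$. We write $\phi^x:=\phi(x,\cdot)$ and $\Phi^x:=\Phi(x,\cdot)$. As in [11, section 4], there is a single ambiguity set.

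**Assumption 1** *The measures in $\mathfrak M$ have densities with respect to $\mathbb P$, and these form a nonempty, convex, bounded and weakly\* closed set $\mathfrak A\subset\mathcal Z^*$. The set $\mathfrak A$ is law invariant: it contains every function that has the same distribution as one of its elements. Moreover, $\phi^x\in\mathcal Z$ for all $x\in X$.*

**Assumption 2** *The components of $\Phi^x$ lie in $\mathcal Z$ for all $x\in X$.*

Assumption 1 combines Assumptions 1 and 2 of [11]. Our Assumption 2 is imposed in [11, section 3.2], just after the problem is formulated, but is not repeated in the statement of their theorem. We read it as a standing assumption, since by Example 1 the theorem is false otherwise.

The set $\mathfrak A$ is weakly\* compact, and sequentially so because $\mathcal Z$ is separable. For $Z\in\mathcal Z$ define

$$\mathcal R(Z):=\max_{\zeta\in\mathfrak A}\langle\zeta,Z\rangle,\qquad \partial\mathcal R(Z)=\arg\max_{\zeta\in\mathfrak A}\langle\zeta,Z\rangle.\tag{3}$$

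Thus (2) says that $dP/d\mathbb P\in\partial\mathcal R(\phi^x)$. A convex, bounded and weakly\* closed set of densities is law invariant if and only if its functional (3) depends only on the distribution of $Z$ [10, Theorem 2.3].

Let $\xi^1,\xi^2,\ldots$ be an iid sample from $\mathbb P$. The empirical functional $\mathcal R_N(Z)$ is the value of $\mathcal R$ at the empirical distribution of $Z(\xi^1),\ldots,Z(\xi^N)$. Explicitly, partition $\Xi$ into sets $A_1,\ldots,A_N$ of probability $1/N$. Then

$$\mathcal R_N(Z)=\mathcal R\Big(\sum_{j=1}^N Z(\xi^j)\mathbf 1_{A_j}\Big)=\max_{Q\in\mathfrak M^N}\mathbb E_Q[Z],\qquad \mathfrak M^N:=\Big\{\sum_{j=1}^NQ(A_j)\delta_{\xi^j}:Q\in\mathfrak M\Big\}.\tag{4}$$

The weight vectors $(Q(A_j))_{j\le N}$ form a convex compact set whose support function is the empirical functional. Hence $\mathfrak M^N$ is the discretized ambiguity set of [11, (40)].

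A pair $(\hat x_N,P_N)\in X\times\mathfrak M^N$ solves the SAA problem if

$$\mathbb E_{P_N}[\Phi^{\hat x_N}]^\top(x-\hat x_N)\ge0\quad\text{for all }x\in X,\tag{5}$$

$$\mathbb E_{P_N}[\phi^{\hat x_N}]=\mathcal R_N(\phi^{\hat x_N}).\tag{6}$$

## 3 Convergence of the SAA

Let $C:=\sup_{\zeta\in\mathfrak A}\|\zeta\|_q$. For each $Z\in\mathcal Z$, Hölder's inequality, (4) and the strong law of large numbers give

$$\mathcal R(|Z|)\le C\|Z\|_p,\qquad \mathcal R_N(|Z|)\le C\Big(\frac1N\sum_{j=1}^N|Z(\xi^j)|^p\Big)^{1/p}\longrightarrow C\|Z\|_p\quad\text{w.p.1}.\tag{7}$$

### 3.1 Weak convergence setting

**Theorem 1** *Let Assumptions 1 and 2 hold and let $(\hat x_N,P_N)$ solve (5)–(6). Suppose that w.p.1:*

(i) *$\hat x_N$ converges to a point $\bar x$;*

(ii) *$P_N$ converges weakly to a measure $\bar P$ with density $\bar\zeta\in\partial\mathcal R(\phi^{\bar x})$;*

(iii) *$\limsup_N\mathbb E_{P_N}[\kappa]<\infty$, where $\kappa(\xi)$ is a Lipschitz modulus of $\Phi(\cdot,\xi)$ on $X$.*

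*Then $(\bar x,\bar P)$ solves the DRVI (1)–(2).*

*Proof* Relation (2) is part of (ii). Let $\varepsilon>0$. Bounded continuous functions are dense in $L_p$, so there is a bounded continuous $h:\Xi\to\mathbb R^n$ such that $D(\xi):=\|\Phi(\bar x,\xi)-h(\xi)\|$ satisfies $\|D\|_p\le\varepsilon$. Since $P_N\in\mathfrak M^N$ and $\bar P\in\mathfrak M$,

$$\big\|\mathbb E_{P_N}[\Phi^{\hat x_N}]-\mathbb E_{\bar P}[\Phi^{\bar x}]\big\|\le\mathbb E_{P_N}[\kappa]\,\|\hat x_N-\bar x\|+\big\|\mathbb E_{P_N}[h]-\mathbb E_{\bar P}[h]\big\|+\mathcal R_N(D)+\mathcal R(D).\tag{8}$$

W.p.1 the first two terms tend to zero by (i)–(iii), and the sum of the last two has upper limit at most $2C\varepsilon$ by (7). Taking $\varepsilon=1,1/2,1/3,\ldots$ shows that the left side tends to zero w.p.1. Letting $N\to\infty$ in (5) gives (1). □

*Remark 1* Theorem 1 contains [11, Theorem 2]. That theorem draws the same conclusion, in the setting of section 2, from the following hypotheses:

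(a) $\mathfrak M$ and, for large $N$, $\mathfrak M^N$ are closed subsets of a weakly compact set $\hat{\mathfrak M}$ with $\sup_{P\in\hat{\mathfrak M}}\mathbb E_P\|\xi\|<\infty$;

(b) $\phi$ and $\Phi$ are Lipschitz in $\xi$, and $\Phi$ is Lipschitz in $x$ with a modulus $\kappa(\xi)$ such that $K:=\sup_{P\in\hat{\mathfrak M}}\mathbb E_P[\kappa]<\infty$;

(c) $\hat x_N\to\bar x$ w.p.1;

(d) $\partial\mathcal R(\phi^{\bar x})=\{\bar\zeta\}$;

(e) $P_N$ converges weakly to the measure with density $\bar\zeta$.

Here (c) is (i), conditions (d) and (e) give (ii), and (a) and (b) give (iii).

Under (a)–(e), the limit $(\bar x,\bar P)$ may even depend on the sample. In that case choose $h$ and $D$ for $\Phi^{x}$ instead of $\Phi^{\bar x}$, with $x$ in a fixed countable dense subset of $X$. Outside one null set, the left side of (8) then has upper limit at most $2K\|x-\bar x\|+2C\varepsilon$, which is arbitrarily small.

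*Remark 2* The proof in [11] infers convergence in the Wasserstein metric from weak convergence and bounded first moments. This inference needs uniform integrability of $\|\xi\|$, as the measures $(1-N^{-1})\delta_0+N^{-1}\delta_N$ show. By Example 1 it can fail under (a)–(e), even when Assumption 2 holds. Estimate (8) therefore also closes a gap in that proof.

### 3.2 Dominated setting

The proof of [11, Theorem 2] is now complete. We turn to the longer part of the analysis in [11], the verification of (e).

Fix a deterministic point $\bar x\in X$, and let $f$ be $\phi$ or $\Phi$. We say that $f$ is *dominated near $\bar x$* if there is $\eta\in\mathcal Z$ with $\|f(x,\xi)\|\le\eta(\xi)$ for all $\xi\in\Xi$ and all $x\in X$ in a neighborhood of $\bar x$. Under Assumptions 1 and 2, this holds whenever $f(\cdot,\xi)$ has a Lipschitz modulus in $\mathcal Z$.

Part (a) of the next lemma is [9, Theorem 2.1], and its proof is the quantile argument of [3, 9].

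**Lemma 1** *Let Assumption 1 hold.*

(a) *For each $Z\in\mathcal Z$, $\mathcal R_N(Z)\to\mathcal R(Z)$ w.p.1.*

(b) *If $f$ is dominated near $\bar x$ and $\hat x_N\to\bar x$ w.p.1, then $\mathcal R_N(\|f^{\hat x_N}-f^{\bar x}\|)\to0$ w.p.1.*

*Proof* (a) Let $H$ and $H_N$ be the true and empirical distribution functions of $Z$, and let $U:\Xi\to(0,1)$ be uniformly distributed. By law invariance, $\mathcal R(Z)=\mathcal R(H^{-1}(U))$ and $\mathcal R_N(Z)=\mathcal R(H_N^{-1}(U))$. By the strong law, w.p.1 $H_N\to H$ at all rational points, so that $H_N^{-1}(U)\to H^{-1}(U)$ almost everywhere, and also

$$\|H_N^{-1}(U)\|_p^p=\frac1N\sum_{j=1}^N|Z(\xi^j)|^p\to\|H^{-1}(U)\|_p^p.$$

Almost everywhere convergence together with convergence of the norms implies convergence in $L_p$ (Riesz–Scheffé). The claim follows because $\mathcal R$ is $C$-Lipschitz on $L_p$.

(b) Put $D_k(\xi):=\sup\{\|f(x,\xi)-f(\bar x,\xi)\|:x\in X,\ \|x-\bar x\|\le1/k\}$. By continuity in $x$, the functions $D_k$ are measurable and tend to zero pointwise. Since $D_k\le2\eta$ for large $k$, we have $\|D_k\|_p\to0$. By (7), w.p.1 the upper limit in question is at most $C\|D_k\|_p$ for every large $k$. □

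**Proposition 1** *Let Assumption 1 hold, let $\phi$ be dominated near $\bar x$, and let $(\hat x_N,P_N)\in X\times\mathfrak M^N$ satisfy (6), with $\hat x_N\to\bar x$ w.p.1. Then for each $g\in\mathcal Z$,*

$$\limsup_{N\to\infty}\mathbb E_{P_N}[g]\le\max_{\zeta\in\partial\mathcal R(\phi^{\bar x})}\langle\zeta,g\rangle\quad\text{w.p.1}.\tag{9}$$

*If moreover $\partial\mathcal R(\phi^{\bar x})=\{\bar\zeta\}$, then w.p.1 $P_N$ converges weakly to the measure with density $\bar\zeta$.*

*Proof* Put $Z:=\phi^{\bar x}$ and $\varepsilon_N:=\mathcal R_N(|\phi^{\hat x_N}-Z|)$. For $t>0$, (4) and (6) give

$$\mathbb E_{P_N}[Z+tg]\le\mathcal R_N(Z+tg),\qquad \mathbb E_{P_N}[Z]\ge\mathcal R_N(\phi^{\hat x_N})-\varepsilon_N\ge\mathcal R_N(Z)-2\varepsilon_N.$$

Subtract and apply Lemma 1. Choosing $\zeta_t\in\partial\mathcal R(Z+tg)$, we obtain

$$\limsup_{N\to\infty}\mathbb E_{P_N}[g]\le\frac{\mathcal R(Z+tg)-\mathcal R(Z)}{t}\le\langle\zeta_t,g\rangle\quad\text{w.p.1}.$$

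Along some sequence $t\downarrow0$, $\zeta_t$ converges weakly\* to an element of $\mathfrak A$. This element lies in $\partial\mathcal R(Z)$, because $\langle\zeta_t,Z\rangle=\mathcal R(Z+tg)-t\langle\zeta_t,g\rangle\to\mathcal R(Z)$. This proves (9).

In the singleton case, apply (9) to $g=\pm\mathbf 1_{\{\xi\le z\}}$ for $z\in\mathbb Q^\ell$. W.p.1 the distribution functions of $P_N$ converge on $\mathbb Q^\ell$ to that of $\bar\zeta\,d\mathbb P$, which implies weak convergence. □

*Remark 3* Thus (e) follows from (c) and (d) whenever $\phi$ is dominated near $\bar x$. This includes the constant Lipschitz modulus required in [11, Proposition 6], on which the verification of (e) in [11, Proposition 4] rests. That verification also assumes a strictly monotone distribution function and a common majorant of the empirical Kusuoka measures. Neither is needed here.

Inequality (9) also allows us to drop (d).

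**Theorem 2** *Let Assumptions 1 and 2 hold, and let $(\hat x_N,P_N)$ solve (5)–(6), with $\hat x_N\to\bar x$ w.p.1. If $\phi$ and $\Phi$ are dominated near $\bar x$, then $(\bar x,\bar P)$ solves the DRVI (1)–(2) for some $\bar P\in\mathfrak M$.*

*Proof* The set $\mathfrak F:=\{\int\Phi^{\bar x}\zeta\,d\mathbb P:\zeta\in\partial\mathcal R(\phi^{\bar x})\}\subset\mathbb R^n$ is convex and compact. Put $y_N:=\mathbb E_{P_N}[\Phi^{\hat x_N}]$. By Lemma 1(b) with $f=\Phi$, and (9) with $g=d^\top\Phi^{\bar x}$, w.p.1

$$\limsup_{N\to\infty}d^\top y_N\le\max_{y\in\mathfrak F}d^\top y\quad\text{for all }d\in\mathbb Q^n.$$

Hence $\{y_N\}$ is bounded, and by separation any cluster point $\bar y$ lies in $\mathfrak F$. By (5), $\bar y^\top(x-\bar x)\ge0$ for all $x\in X$. Take $\bar P$ with a density in $\partial\mathcal R(\phi^{\bar x})$ that represents $\bar y$. □

## 4 Concluding remarks

In the $L_p$ setting, convergence of the SAA rests on two facts. First, the empirical ambiguity sets inherit the Hölder bound of $\mathfrak A$, so weak convergence of $P_N$ extends w.p.1 to any given integrand in $L_p$. Second, for locally dominated $\phi$, the measure $P_N$ is an approximate subgradient of the convex functional $\mathcal R_N$ at $\phi^{\bar x}$. Its limiting behavior can therefore be read from the values of $\mathcal R_N$, with no formula for the worst case distribution. As in [11], convergence of $\hat x_N$ is a hypothesis, and no rate is obtained.

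## 5 Appendix

The following example is not used in the proofs above. It satisfies Assumption 1 and conditions (a)–(e) of Remark 1, but not Assumption 2, and the limit does not solve the DRVI.

*Example 1* Let $p=q=2$ and $a_k:=2^{k^2+3}$ for $k\ge1$. Then $\sum_k1/a_k<1/8$ and $\sum_ka_k/a_{k+1}<\infty$. Let $\xi=(u,v)$ have independent components, with $u$ uniform on $[0,1]$. Let $v$ equal $-1$ with probability $1/2$, $a_k$ with probability $a_k^{-2}$, and $0$ otherwise. Put $B:=\{v\ge0\}$ and $B_k:=\{v=a_k\}$.

**The ambiguity set.** Let $\mathfrak A_k$ be the set of densities $\zeta$ with

$$1/a_k\le\zeta\le a_k,\qquad\int(\zeta-2)_+\,d\mathbb P\le1/a_k,$$

and let $\mathfrak A$ be the closed convex hull of $\bigcup_k\mathfrak A_k$ in $L_2$. On $\mathfrak A_k$ we have $\|(\zeta-2)_+\|_2\le1$, so $\|\zeta\|_2\le3$ on $\mathfrak A$. Each $\mathfrak A_k$ is closed, convex and law invariant, and $\mathcal R$ is the supremum of their support functions. Hence $\mathcal R$ is law invariant, and so is $\mathfrak A$.

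Define $\zeta^k$ to equal $1/a_k$ off $B$, $a_k$ on $B_k$, and $(2-3/a_k)/(1-2/a_k^2)\in[1,2]$ on $B\setminus B_k$. Then $\zeta^k\in\mathfrak A_k$. The sequence $\zeta^k$ converges to $\bar\zeta:=2\cdot\mathbf 1_B$ in $L_1$ and is bounded in $L_2$. It therefore converges weakly in $L_2$, and $\bar\zeta\in\mathfrak A$.

The inequality $\int(\zeta-2)_+\,d\mathbb P\le2\int_{\Xi\setminus B}\zeta\,d\mathbb P$ holds on every $\mathfrak A_k$, and hence on $\mathfrak A$. So a density in $\mathfrak A$ that vanishes off $B$ is at most $2$, and must equal $\bar\zeta$. Thus $\partial\mathcal R(\mathbf 1_B)=\{\bar\zeta\}$.

**Condition (a).** Put $w(a_m):=a_{m-1}a_m$ for $m\ge2$, and $w:=0$ elsewhere. Then $L:=\mathbb E_{\mathbb P}[2v_++w(v)]<\infty$. Let $V$ be any random variable on $\Xi$ with values in $\{-1,0,a_1,a_2,\ldots\}$. For $\zeta\in\mathfrak A_k$, separating the cases $V\le a_k$ and $V>a_k$ gives

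$$\zeta V_+\le2V_++a_k(\zeta-2)_++w(V).$$

By convexity and Fatou's lemma, $\int\zeta V_+\,d\mathbb P\le1+\mathbb E_{\mathbb P}[2V_++w(V)]$ for all $\zeta\in\mathfrak A$.

Apply this to $V=v$ and to $V=\sum_jv^j\mathbf 1_{A_j}$, where $\xi^j=(u^j,v^j)$. Since $\|\xi\|\le2+v_+$, the strong law shows that $\mathfrak M$ and, w.p.1 for large $N$, $\mathfrak M^N$ lie in

$$\hat{\mathfrak M}:=\{P:\mathbb E_P\|\xi\|\le L+4\}.$$

This set is tight and weakly closed, hence weakly compact. The sets $\mathfrak M$ and $\mathfrak M^N$ are closed, being continuous images of the weakly compact set $\mathfrak A$.

**The data.** Let $X:=[0,1]^2$ and $\bar x:=0$. Choose continuous functions $\beta_k:[0,1]\to[0,1]$ with $\beta_k(1/k)=1$ and $\beta_k(0)=\beta_k(1/m)=0$ for $m\ne k$. Put

$$\phi^x:=\mathbf 1_B+\sum_k\beta_k(x_1)\mathbf 1_{B_k},\qquad\Phi(x,\xi):=(0,\ v_+-1/4)^\top.$$

The function $\phi$ is continuous in $x$ and takes values in $[0,2]$. It is 2-Lipschitz in $\xi$, because distinct values of $v$ are at least $1$ apart. So Assumption 1, (d), and (b) with $\kappa=0$ all hold. Assumption 2 fails, since $\mathbb E_{\mathbb P}[v_+^2]=\infty$.

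**The SAA solutions.** Testing with $\zeta^k$ gives $\mathcal R(\mathbf 1_B+\mathbf 1_{B_k})\ge1+1/(2a_k)$. Let $k_N$ be the largest $k\le N$ such that

$$\mathcal R_N(\mathbf 1_B+\mathbf 1_{B_k})>1+1/(4a_k).$$

By Lemma 1(a), w.p.1 $k_N$ is defined for all large $N$ and tends to infinity. For these $N$, put $\hat x_N:=(1/k_N,0)$ and choose $P_N\in\mathfrak M^N$ satisfying (6). Then $P_N(B_{k_N})>1/(4a_{k_N})$, so $\mathbb E_{P_N}[v_+]>1/4$ and (5) holds. Condition (c) is clear, and (e) follows from Proposition 1.

However, the limit measure $\bar P$ satisfies

$$\mathbb E_{\bar P}[v_+]=2\sum_k1/a_k<1/4.$$

Hence $\mathbb E_{\bar P}[\Phi^{\bar x}]^\top(x-\bar x)<0$ at $x=(0,1)$, and (1) fails.

Finally, $v_+$ is 1-Lipschitz, so $P_N$ does not converge to $\bar P$ in the Wasserstein metric. The same pairs $(\hat x_N,P_N)$ solve the SAA problem with $\Phi\equiv0$, for which Assumption 2 holds. This proves the claim in Remark 2.
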